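\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\;sup}
\DeclareMathOperator*{\essinf}{ess\;inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically power robust forward performance processes with general running penalties in stochastic factor models}
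\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs robust forward performance processes of power type in an incomplete market where each probability model carries an additive penalty, or realization process. Li, Li and Liang treated the zero penalty and left the general case open. We allow any bounded continuous running penalty that is locally Lipschitz in the stochastic factor. It may have either sign and need not be convex. The market price of risk is bounded, the uncertainty set is compact and convex, and the factor is weakly dissipative with nondegenerate additive noise. No lower bound on its speed of mean reversion is imposed. We look for processes that differ from the zero-penalty power process by a stationary correction of at most logarithmic size and a linear trend in time, and we determine exactly when they exist. If some portfolio has a positive worst-case risk premium in some state, they exist for every such penalty. The possible trends then form a closed half-line, whose endpoint is given by a family of ergodic BSDEs. Otherwise they exist if and only if the ergodic constants of this family coincide. We also obtain an optimal portfolio and a worst-case scenario valid for all horizons.
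\end{abstract}

\section{Introduction}

We study an investor who evaluates her wealth by a forward criterion, is uncertain about the probability measure, and does not regard all candidate measures as equally plausible. Forward performance processes are due to Musiela and Zariphopoulou \cite{MZ1,MZ2}. They are random utilities that satisfy the dynamic programming principle on every time interval. K\"allblad, Ob{\l}\'oj and Zariphopoulou \cite{KOZ} combined them with the penalized robust preferences of \cite{MMR,Schied}. In the formulation of Li, Li and Liang \cite{LLL}, a robust forward performance process satisfies
\begin{equation}\label{selfgen}
U(x,t)=\esssup_{\pi}\essinf_{u}E^{u}\big[U(X^\pi_s,s)+\tau\gamma_{t,s}(u)\,\big|\,\cF_t,\ X_t^\pi=x\big],\qquad t\le s.
\end{equation}
Here $\pi$ is a portfolio, $u$ is the Girsanov kernel of a model $\PP^u$, the \emph{realization process} $\gamma$ is additive in time, and $\tau\in\R$.

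The main theorem of \cite{LLL} concerns $\tau=0$ in a market driven by a stochastic factor $V$. For $\delta\in(0,1)$ it shows that
\begin{equation}\label{U0}
U^0(x,t)=\frac{x^\delta}{\delta}e^{y(V_t)-\lambda t}
\end{equation}
satisfies \eqref{selfgen}, where $(y,\lambda)$ comes from an ergodic backward stochastic differential equation (BSDE). The factor is required to revert to its mean fast enough. This extends the construction of Liang and Zariphopoulou \cite{LZ} to model uncertainty. Apart from one logarithmic example, the case $\tau\ne0$ is left open in \cite[Sections 2.2 and 8]{LLL}.

The obstacle is scaling. A power utility is homogeneous in wealth, whereas the penalty does not depend on wealth. So wealth cannot be factored out, and one faces a fully nonlinear degenerate Isaacs equation posed in the ill-posed time direction. Logarithmic utility avoids this problem. It is treated with penalties in \cite{HS} on a fixed horizon, and in the explicit forward examples of \cite{KOZ} and \cite[Section 7]{LLL}. For other utilities, \cite{KOZ} gives a dual characterization and a mostly formal discussion of the equations. The robust power criteria of \cite{CL1,CL2,LSZ} cover volatility uncertainty but have no penalty. One can restore homogeneity by making the penalty proportional to the utility \cite{Maenhout}, but this changes the criterion. Without model uncertainty, non-homothetic forward processes have been constructed in the time-monotone case \cite{MZ2} and in complete factor markets \cite{NT}, and approximated in multiscale incomplete markets \cite{SSZ}. We know of no earlier existence theorem of power type for \eqref{selfgen} with a general running penalty.

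We take $\gamma_{t,s}(u)=\int_t^sg(V_r,u_r)dr$, where $g$ is bounded, continuous and locally Lipschitz in the factor, and we allow every $\tau\in\R$. The market is that of \cite{LLL}, with weak dissipativity in place of fast mean reversion (Assumption \ref{ass}). We seek processes of the form
\begin{equation}\label{form}
U(x,t)=w\big(U^0(x,t),V_t\big)-\mu t,\qquad |w(m,v)-m|\le C(1+|\ln m|+|v|).
\end{equation}
In particular $U(x,t)/U^0(x,t)\to1$ as $x\to\infty$.

Our main result, Theorem \ref{main}, decides for which $\mu$ such a process exists. Let $\Lambda(k)$ be the ergodic constant of the penalized problem with utility $k\ln x$. Suppose first that some portfolio has a positive worst-case risk premium at some value of the factor, which is equivalent to $\lambda>0$. Then a process \eqref{form} exists if and only if
\[
\mu\le\mu^*:=\max_{k\ge0}\Big\{\Lambda(k)-\frac{\lambda}{\delta}k\Big\},
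\]
and this maximum is finite. In the remaining case $\lambda=0$, it exists if and only if $\Lambda(k)=\mu$ for all $k\ge0$. The process we construct has a unique optimal portfolio, together with a worst-case scenario, for all horizons at once. For $\tau=\mu=0$ it is $U^0$. Examples show that the correction in \eqref{form} can be of exact logarithmic order, and that nonexistence does occur when $\lambda=0$.

The proof starts from a subsolution, obtained by sharing the initial capital between a power investor and a logarithmic investor. We let it evolve under the lower value of the game and pass to a limit. The two main estimates are a bound on the correction that is uniform in the horizon (Proposition \ref{apriori}) and a sharp bound on the growth of the value (Proposition \ref{growth}). Neither uses smoothness of the value function.

Several ideas come from earlier work. Ergodic BSDEs were introduced in \cite{FHT} and studied under weak dissipativity in \cite{DHT,HL}. Our gradient bound for them is the Ishii--Lions argument \cite{IL}, an analytic form of reflection coupling \cite{LR}; see \cite{CLN} for its use with Ornstein--Uhlenbeck drifts. We claim no novelty for that step. Regularity in the factor uses coupling by change of measure \cite{ATW}. Half-lines of admissible constants, and the passage from subsolutions to solutions, are familiar for Hamilton--Jacobi and Bellman equations on noncompact spaces \cite{FM,KS}.

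Section \ref{sec:model} describes the model. Section \ref{sec:hom} constructs the power and logarithmic processes that serve as building blocks, and Section \ref{sec:value} studies the lower value of the game. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:ex} gives two examples and Section \ref{sec:concl} concludes.

\section{The stochastic factor model with a general realization process}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on the canonical space $(\Omega,\cF,\PP)$, with augmented filtration $(\cF_t)$. As in \cite{LLL}, the bond has zero interest rate and investment proportions are rescaled by the stock volatility. The factor and the wealth satisfy
\begin{equation}\label{state}
dV_t=\eta(V_t)dt+\kappa\,dW_t,\qquad dX^\pi_t=X^\pi_t\,\pi_t\cdot(\theta(V_t)dt+dW_t).
\end{equation}
Unless another initial wealth is specified, $X_0^\pi=1$.

Let $\Pi\subset\R^d$ be closed and convex with $0\in\Pi$. It encodes both constraints and incompleteness. The set $\cA$ of portfolios consists of the progressively measurable $\Pi$-valued processes with $\int_0^T|\pi_t|^2dt<\infty$ a.s.\ for all $T$. Let $\UU\subset\R^d$ be nonempty, convex and compact. The set $\cU$ of scenarios consists of the progressively measurable $\UU$-valued processes. We fix $\delta\in(0,1)$ and $\tau\in\R$, and put
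\[
\gamma_{t,s}(u)=\int_t^sg(V_r,u_r)dr,\qquad \ell=\tau g.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
(H1) The market price of risk $\theta:\R^d\to\R^d$ is bounded and locally Lipschitz.

(H2) The matrix $\kappa$ is constant and invertible. The drift $\eta$ is locally Lipschitz and, for some $C_\eta>0$ and $K_\eta\ge0$,
\[
(\eta(v)-\eta(\bar v))\cdot(v-\bar v)\le-C_\eta|v-\bar v|^2+K_\eta|v-\bar v|.
\]

(H3) The function $g:\R^d\times\UU\to\R$ is bounded and continuous, and it is locally Lipschitz in $v$, uniformly in $u$.
\end{assumption}

The main theorem of \cite{LLL} assumes that $\tau=0$, that $K_\eta=0$, that $\theta$ is globally Lipschitz, and that $C_\eta$ exceeds a threshold depending on $\delta$, $\theta$ and $\UU$.

For a bounded progressively measurable $q$, let $\PP^q$ be the measure with density $\exp(\int_0^Tq\cdot dW-\frac12\int_0^T|q|^2dt)$ on each $\cF_T$. We write $E^q$ for its expectation and $W^q=W-\int_0^\cdot q\,dt$ for its Brownian motion. A function $q(v)$ is identified with the process $q(V_t)$. Put
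\[
\cL=\tfrac12\mathrm{Tr}(\kappa\kappa^T\nabla^2)+\eta\cdot\nabla,\qquad \cL^q=\cL+(\kappa q)\cdot\nabla .
\]
By (H2), $\cL^q|v|^2\le C-C_\eta|v|^2$. For $V_0=v$, It\^o's formula and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{mom}
E^q|V_t|^2\le|v|^2e^{-C_\eta t}+C,\qquad E^q\sup_{s\le t}|V_s|^2\le C(1+|v|^2+t),
\end{equation}
where $C$ depends on $q$ only through its bound.

\begin{definition}\label{def}
A process $U(x,t)$, $x>0$, $t\ge0$, is a robust forward performance process if it is progressively measurable for each $x$, is strictly increasing and strictly concave in $x$, and satisfies \eqref{selfgen} a.s.\ for all $x>0$ and $s\ge t\ge0$, with $\pi\in\cA$ and $u\in\cU$.
\end{definition}

This is the definition of \cite{LLL}, except that portfolios there satisfy a BMO condition. The difference does not affect our existence criteria; see Remark \ref{rem:bmo}.

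\subsection{The inner problem of the game}

Let $\xi$ be $\cF_s$-measurable with $\xi^+\in L^p$ for some $p>1$. Define
\[
\cE_{t,s}[\xi]=\essinf_{u\in\cU}E^u\Big[\xi+\int_t^s\ell(V_r,u_r)dr\,\Big|\,\cF_t\Big],\qquad \cE_s=\cE_{0,s}.
\]
This operator is monotone and concave, and it commutes with the addition of constants. On $\cF_s$, the densities of the measures $\PP^u$ and their inverses have moments of all orders, uniformly in $u$. H\"older's inequality therefore gives, with $C$ depending on $s$ and $p$,
\begin{align}
|\cE_{t,s}[\xi]-\cE_{t,s}[\xi']|&\le C\,E[|\xi-\xi'|^p\,|\,\cF_t]^{1/p}&&(\xi,\xi'\in L^p),\label{Econt}\\
\cE_s[\xi+\xi']&\ge\cE_s[\xi]+C^{-1}\big(E\sqrt{\xi'}\big)^2&&(\xi'\ge0).\label{Estrict}
\end{align}

Let $h(v,z)=\min_{u\in\UU}\{z\cdot u+\ell(v,u)\}$, and let $\beta(v,z)$ be a Borel minimizer. The function $h$ is uniformly Lipschitz in $z$, and $h(\cdot,0)$ is bounded. Hence, for $\xi\in L^p$, the BSDE
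\begin{equation}\label{bsde}
Y_t=\xi+\int_t^sh(V_r,Z_r)dr-\int_t^sZ_r\cdot dW_r
\end{equation}
has a unique solution with $\sup_t|Y_t|$ and $(\int_0^s|Z|^2dr)^{1/2}$ in $L^p$ \cite{BDHPS,EPQ}. By Girsanov's theorem, $Y+\int_0^\cdot\ell(V,u)dr$ is a $\PP^u$-submartingale for every $u\in\cU$, and a martingale for $u=\beta(V,Z)$. Thus $Y_t=\cE_{t,s}[\xi]$, and $\cE_s=\cE_t\circ\cE_{t,s}$ on $L^p$.

Let $\bar\ell(v,\cdot)$ be the convex envelope of $\ell(v,\cdot)$ on $\UU$. The function $\bar\ell$ is bounded and jointly lower semicontinuous, and it is locally Lipschitz in $v$ uniformly in $u$. It defines the same $h$. Consequently, \emph{on $L^p$ the operator $\cE_{t,s}$ is unchanged when $\ell$ is replaced by $\bar\ell$.}

\subsection{Ergodic BSDEs without fast mean reversion}

Let $\kappa_0>0$ be the least singular value of $\kappa$, and $\|\kappa\|$ its Frobenius norm. Given $K'>0$, put $r_0=(K'+1)/C_\eta$ and
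\[
\Psi(r)=\int_0^r\big(1+e^{4(K'+1)(r_0-s)/\kappa_0^2}\big)ds.
\]
Then $\Psi''\le0$ and $1\le\Psi'\le\Psi'(0)$. Considering $r\le r_0$ and $r\ge r_0$ separately gives
\begin{equation}\label{Psi}
\tfrac12\kappa_0^2\Psi''(r)+(K'-C_\eta r)\Psi'(r)\le-1,\qquad r\ge0.
\end{equation}

\begin{lemma}\label{lyap}
Let $B$ be an open ball and $K>0$. There are a constant $C_B>0$ and a nonnegative $H_B\in C^2(\R^d)$ with bounded gradient such that $\cL^qH_B\le-1+C_B1_B$ for $|q|\le K$. In particular, for every process $q$ bounded by $K$,
\begin{equation}\label{occ}
C_B\,E^q\int_0^T1_B(V_t)dt\ge T-H_B(V_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ have centre $v_0$ and radius $r_B$. Take $K'=\|\kappa\|^2/(2r_B)+|\eta(v_0)|+K_\eta+K\|\kappa\|$. Put $H_B(v)=\Psi(|v-v_0|)$ outside $B$, and extend it to a nonnegative $C^2$ function. Outside $B$, the left side of \eqref{Psi} at $r=|v-v_0|$ dominates $\cL^qH_B$. Inside $B$, $\cL^qH_B$ is bounded. It\^o's formula gives \eqref{occ}.
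\end{proof}

\begin{lemma}\label{erg}
Let $\Phi:\R^d\times\R^d\to\R$ be locally Lipschitz, with $|\Phi(v,0)|\le K$ and
\begin{align*}
|\Phi(v,z)-\Phi(\bar v,z)|&\le K(1+|z|),\\
|\Phi(v,z)-\Phi(v,\bar z)|&\le K(1+|z|+|\bar z|)|z-\bar z|.
\end{align*}
There is a unique pair $(\phi,\Lambda)\in C^2(\R^d)\times\R$ with $\phi(0)=0$, $\nabla\phi$ bounded and
\begin{equation}\label{ergpde}
\cL\phi+\Phi(v,\kappa^T\nabla\phi)=\Lambda.
\end{equation}
Moreover $|\Lambda|\le K$, and the bound on $\nabla\phi$ depends only on $K,\kappa,C_\eta,K_\eta$.
\end{lemma}

Thus $(\phi(V_t),\kappa^T\nabla\phi(V_t),\Lambda)$ is a Markovian solution of the ergodic BSDE $dY_t=(\Lambda-\Phi(V_t,Z_t))dt+Z_t\cdot dW_t$.

\medskip
\begin{proof}
\emph{Step 1: existence.} Define $\Phi_n$ by projecting the argument $z$ of $\Phi$ onto $\{|z|\le n\}$. For $\alpha>0$, the equation $\cL\phi+\Phi_n(v,\kappa^T\nabla\phi)=\alpha\phi$ has a $C^2$ solution with $|\phi|\le K/\alpha$. Indeed, $\Phi_n$ is bounded and locally Lipschitz, so one can solve the equation on balls with zero boundary values and pass to the limit by the maximum principle and interior estimates \cite{GT}.

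Take $K'=K_\eta+K\|\kappa\|$ in \eqref{Psi}. We claim that $\phi(v)-\phi(\bar v)\le(K+1)\Psi(|v-\bar v|)$. Otherwise, for all small $\eps$, the function
\[
\phi(v)-\phi(\bar v)-(K+1)\Psi(|v-\bar v|)-\eps(|v|^2+|\bar v|^2)
\]
has a positive maximum. At a maximum point, $r=|v-\bar v|>0$, and $\eps(|v|+|\bar v|)\to0$ as $\eps\to0$. Let $O$ be the reflection in the hyperplane orthogonal to $\kappa^{-1}(v-\bar v)$. Apply at this point the generator with drift $(\eta(v),\eta(\bar v))$ and noise $(\kappa\,dW,\kappa O\,dW)$. The difference of the two noises is parallel to $v-\bar v$ and has intensity at least $2\kappa_0$. Hence
\[
\cL\phi(v)-\cL\phi(\bar v)\le(K+1)\big[2\kappa_0^2\Psi''(r)+(K_\eta-C_\eta r)\Psi'(r)\big]+C\eps.
\]
Both $\nabla\phi(v)$ and $\nabla\phi(\bar v)$ equal $(K+1)\Psi'(r)(v-\bar v)/r+o(1)$. So the two values of $\Phi_n$ differ by at most $K+K\|\kappa\|(K+1)\Psi'(r)+o(1)$. By \eqref{Psi},
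\[
0<\alpha(\phi(v)-\phi(\bar v))\le-(K+1)+K+o(1),
\]
a contradiction.

Thus $|\nabla\phi|\le(K+1)\Psi'(0)$ for all $n$ and $\alpha$, and the truncation is inactive for large $n$. By interior estimates, $(\phi-\phi(0),\alpha\phi(0))$ converges to a solution of \eqref{ergpde} along a sequence $\alpha\downarrow0$.

\emph{Step 2: uniqueness.} The difference $\hat\phi$ of two solutions satisfies $\cL^q\hat\phi=\Lambda_1-\Lambda_2$ for a bounded Borel function $q$. It\^o's formula and \eqref{mom} give $\Lambda_1=\Lambda_2$, and then $\sup_TE^q\int_0^T|\kappa^T\nabla\hat\phi(V_t)|^2dt<\infty$. By \eqref{occ}, $\nabla\hat\phi=0$.
\end{proof}

\section{Two homothetic building blocks}\label{sec:hom}

\subsection{The power process with zero realization process}

Following \cite{LLL}, let
\begin{align*}
F(v,z,\pi,u)&=\delta\big(\pi\cdot\theta(v)-\tfrac12|\pi|^2\big)+(\delta\pi+z)\cdot u+\tfrac12|\delta\pi+z|^2,\\
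G(v,z)&=\min_{u\in\UU}\max_{\pi\in\Pi}F(v,z,\pi,u).
\end{align*}
The function $F$ is affine in $u$, and its Hessian in $\pi$ is $-\delta(1-\delta)I$. The inner maximizer is $\mathrm{Proj}_\Pi((\theta+z+u)/(1-\delta))$, which has norm at most $C(1+|z|)$. It follows that $G$ satisfies the hypotheses of Lemma \ref{erg}. Let $(y,\lambda)$ be the resulting solution, put $z(v)=\kappa^T\nabla y(v)$, and define $U^0$ by \eqref{U0}.

By the minimax theorem, $F(v,z(v),\cdot,\cdot)$ has a saddle point $(\pi^*(v),u^*(v))$, with $u^*$ Borel. The function $\pi^*$ is bounded. It is also continuous, being the unique maximizer of $\min_uF$. Put $D(v,\pi,u)=F(v,z(v),\pi,u)-G(v,z(v))$. Then
\begin{equation}\label{saddle}
D(v,\pi^*(v),u)\ge0,\qquad D(v,\pi,u^*(v))\le-\tfrac12\delta(1-\delta)|\pi-\pi^*(v)|^2.
\end{equation}

We use the value of $U^0$, in place of wealth, as the state variable. For $V_0=v$ and $m>0$, let
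\[
M_t=M_t^{m,\pi}=m\,(X^\pi_t)^\delta N_t,\qquad N_t=e^{y(V_t)-y(v)-\lambda t}.
\]
If $m=U^0(x,0)$, then $M_t=U^0(xX_t^\pi,t)$. The process $\ln N$ has bounded drift and volatility, and
\begin{equation}\label{dM}
dM_t=M_t\big[D(V_t,\pi_t,u_t)dt+(\delta\pi_t+z(V_t))\cdot dW_t^u\big].
\end{equation}
Our results depend on whether the following condition holds:
\begin{equation}\label{T}
\min_{u\in\UU}\pi\cdot(\theta(v)+u)>0\quad\text{for some }v\in\R^d\text{ and }\pi\in\Pi.
\end{equation}

\begin{proposition}\label{power}
(i) $M^{m,\pi}$ is a $\PP^{u^*}$-supermartingale for every $\pi\in\cA$, and $M^{m,\pi^*}$ is a $\PP^u$-submartingale for every $u\in\cU$. Hence, for $\tau=0$, $U^0$ is a robust forward performance process with saddle point $(\pi^*,u^*)$.

(ii) We have $\lambda\ge0$, and $\lambda>0$ if and only if \eqref{T} holds. If $\lambda=0$, then $y=0$ and $\pi\cdot(\theta+u^*)\le0$ for all $\pi\in\Pi$.

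(iii) If $\lambda>0$, there are $b>0$ and a nonnegative $\psi\in C^2$ with bounded gradient such that, for every $\pi\in\cA$, the drift of $\sqrt{M_t}\,e^{\psi(V_t)}$ under $\PP^{u^*}$ is at most $-b\sqrt{M_t}\,e^{\psi(V_t)}$.
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{saddle} and \eqref{dM}, since $M>0$ and $\pi^*,z$ are bounded.

For (ii), the inequality $G\ge F(v,z,0,u^*)$ gives $\lambda\ge\cL^{u^*}y+\frac12|z|^2$. Hence
\[
\tfrac12E^{u^*}\int_0^T|z(V_t)|^2dt\le\lambda T+C,
\]
so $\lambda\ge0$. If $\lambda=0$, then \eqref{occ} forces $z=0$. Thus $y=0$, and $F(v,0,\pi,u^*)\le G(v,0)=0$ for all $\pi\in\Pi$. Replacing $\pi$ by $\eps\pi$ and letting $\eps\downarrow0$ gives $\pi\cdot(\theta+u^*)\le0$, so \eqref{T} fails. Conversely, if \eqref{T} fails, then $G(v,0)=\max_\pi\min_uF(v,0,\pi,u)=0$. By uniqueness, $(y,\lambda)=(0,0)$.

For (iii), let $\zeta=\delta\pi^*+z$. If $\zeta\equiv0$, then $G(v,z(v))\le-z\cdot\theta$. This gives $\cL^{-\theta}y\ge\lambda>0$, contradicting \eqref{mom}. So $|\zeta|$ is bounded away from zero on some ball $B$. Take $\psi=\eps H_B$. The relative drift in question is
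\[
\tfrac12D-\tfrac18|\delta\pi+z|^2+\cL^{u^*}\psi+\tfrac12(\delta\pi+z)\cdot\kappa^T\nabla\psi+\tfrac12|\kappa^T\nabla\psi|^2.
\]
Use Young's inequality, \eqref{saddle}, and the identity
\[
\delta(1-\delta)|\pi-\pi^*|^2+|\delta\pi+z|^2=\delta|\pi-\pi^*+\zeta|^2+(1-\delta)|\zeta|^2.
\]
They bound the relative drift by $-\frac{1-\delta}{16}|\zeta|^2+\eps(C_B1_B-1)+C\eps^2$. For small $\eps$ this is at most $-\eps/2$.
\end{proof}

We shall often combine two portfolios. Given $M^i=M^{m_i,\pi^i}$, $i=1,2$, put $\alpha=M^1/(M^1+M^2)$ and $\pi=\alpha\pi^1+(1-\alpha)\pi^2\in\cA$. In \eqref{dM} the volatility is affine in $\pi$ and the drift is quadratic. Therefore
\begin{equation}\label{mix}
M_t^{m_1+m_2,\pi}=(M^1_t+M^2_t)e^{I_t},\quad I_t=\frac{\delta(1-\delta)}2\int_0^t\alpha(1-\alpha)|\pi^1-\pi^2|^2ds\ge0.
\end{equation}

\subsection{Logarithmic processes with general realization processes}

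Let
\[
a(v,u)=\max_{\pi\in\Pi}\big\{\pi\cdot(\theta(v)+u)-\tfrac12|\pi|^2\big\}.
\]
This function is bounded and nonnegative. For $u\in\cU$, put $\pi^u=\mathrm{Proj}_\Pi(\theta(V)+u)$. Under $\PP^u$, the ratio $X^\pi/X^{\pi^u}$ has relative drift $(\pi-\pi^u)\cdot(\theta+u-\pi^u)\le0$, so it is a supermartingale. With $c=\lambda/\delta$, Jensen's inequality gives
\begin{equation}\label{kelly}
E^u\ln M_T^{m,\pi}\le E^u\ln M_T^{m,\pi^u}=\delta E^u\int_0^T(a(V_t,u_t)-c)dt+O(1),
\end{equation}
where $O(1)$ is uniform in $T$ and $u$.

For $k\ge0$, Lemma \ref{erg} applies to the driver
\begin{equation}\label{Gk}
G_k(v,z)=\min_{u\in\UU}\{k\,a(v,u)+z\cdot u+\bar\ell(v,u)\}.
\end{equation}
Denote the solution by $(\phi_k,\Lambda(k))$ and put $z_k=\kappa^T\nabla\phi_k$. Let $u_k(v)$ be a Borel minimizer in \eqref{Gk} at $z=z_k(v)$, and let $\pi_k=\pi^{u_k}$. Finally, set
\[
\nu(k)=\Lambda(k)-ck.
\]

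\begin{lemma}\label{log}
(i) For $u\in\cU$ and $s\le t$,
\begin{equation}\label{logineq}
\int_s^t\big((ka+\bar\ell)(V_r,u_r)-\Lambda(k)\big)dr\ge\phi_k(V_s)-\phi_k(V_t)+\int_s^tz_k(V_r)\cdot dW_r^u,
\end{equation}
with equality if $u=u_k(V)$ on $(s,t)$.

(ii) $\cE_T[k\ln X_T^{\pi_k}+\phi_k(V_T)]\ge\phi_k(V_0)+\Lambda(k)T$.

(iii) The function $\Lambda$ is concave, nondecreasing and Lipschitz, and
\begin{equation}\label{Lambda}
\Lambda(k)=\lim_{T\to\infty}\frac1T\inf_{u\in\cU}E^u\int_0^T(ka+\bar\ell)(V_t,u_t)dt.
\end{equation}
If $\lambda>0$, then $\nu(k)\le\|\ell\|_\infty-2bk/\delta$. In that case $\mu^*=\max_{k\ge0}\nu(k)$ is finite and attained.
\end{lemma}

\begin{proof}
Part (i) is It\^o's formula for $\phi_k(V)$. For $k>0$, the function
\[
(\pi,u)\mapsto k\big(\pi\cdot(\theta+u)-\tfrac12|\pi|^2\big)+z_k\cdot u+\bar\ell(v,u)
\]
is strongly concave in $\pi$, and convex and lower semicontinuous in $u$. By the minimax theorem, $(\pi_k,u_k)$ is a saddle point. So its value at $(\pi_k,u)$ is at least $G_k(v,z_k(v))$ for every $u$. This is also true for $k=0$, and It\^o's formula gives (ii).

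Formula \eqref{Lambda} follows from (i) and \eqref{mom}, and it implies the stated properties of $\Lambda$. If $\lambda>0$, Proposition \ref{power}(iii) and Jensen's inequality give $E^{u^*}\ln M_T\le C-2bT$ for every portfolio. Now take $u=u^*$ in \eqref{kelly} and \eqref{Lambda}.
\end{proof}

\section{The lower value of the game}\label{sec:value}

Put $\rho(m,v)=1+|\ln m|+|v|$. Let $\cC$ be the set of continuous functions $f$ on $(0,\infty)\times\R^d$ that are concave in $m$ and satisfy
\[
\|f\|:=\sup_{m,v}\frac{|f(m,v)-m|}{\rho(m,v)}<\infty.
\]
A concave function that is $o(m)$ at infinity is nondecreasing. Hence $f-m$ is nondecreasing in $m$ for $f\in\cC$. Comparing its values at $m/2$ and $m$, we obtain
\begin{equation}\label{slope}
1\le\partial_m^+f(m,v)\le1+C\|f\|\rho(m,v)/m.
\end{equation}
For $f\in\cC$, define the lower value
\[
S_tf(m,v)=\sup_{\pi\in\cA}J_t(m,v;\pi),\qquad J_t(m,v;\pi)=\cE_t\big[f(M_t^{m,\pi},V_t)\big],\quad V_0=v.
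\]
The operator $S_t$ is monotone and commutes with the addition of constants. Our aim is to solve $S_tw=w+\mu t$ for all $t\ge0$.

\subsection{Regularity and dynamic programming}

\begin{lemma}\label{semi}
Let $f\in\cC$, $t>0$ and $s\ge0$.

(i) $S_tf\in\cC$, and the supremum defining it may be restricted to bounded portfolios. If $|v-\bar v|\le t\wedge\frac14$, then
\begin{equation}\label{holder}
|S_tf(m,v)-S_tf(m,\bar v)|\le C_t|v-\bar v|^{1/3}\big(1+m+\|f\|\rho(m,v)\big),
\end{equation}
where $C_t$ does not depend on $f$.

(ii) If $f_n\in\cC$, $\sup_n\|f_n\|<\infty$ and $f_n\to f$ locally uniformly, then $S_tf_n\to S_tf$ pointwise.

(iii) $S_{s+t}f=S_sS_tf$. If $M$ is started at time $s$ from a positive $\cF_s$-measurable value, then
\begin{equation}\label{dpp}
\esssup_{\pi}\cE_{s,s+t}[f(M_{s+t},V_{s+t})]=S_tf(M_s,V_s),
\end{equation}
whether $\pi$ ranges over $\cA$ or over the bounded portfolios.
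\end{lemma}

\begin{proof}
Constants in this proof may depend on $t$. Write $\Sigma=1+m+\|f\|\rho(m,v)$.

\emph{Step 1: growth and concavity.} We have $f(m,v)-m\le\|f\|(1+\ln^+m+|v|)$ and $E^{u^*}\ln^+M_t\le\ln(1+m)$. Use $u^*$ for an upper bound and $\pi^*$ for a lower bound. Proposition \ref{power}(i) then gives
\[
|S_tf-m|\le C(1+\|f\|\rho).
\]
Concavity of $S_tf$ in $m$ follows from \eqref{mix}, since $M^{m,\pi}$ is linear in $m$, and $f$ and $\cE_t$ are increasing and concave.

\emph{Step 2: reduction of the portfolio class.} Every $X^\pi$ is a $\PP^{-\theta}$-supermartingale. Let $1<p<\min(2,1/\delta)$. By H\"older's inequality, under any $\PP^q$ with $q$ bounded by a fixed constant, $\ln^+X_t^\pi$ has all moments bounded uniformly in $\pi$ and $v$. Likewise, for $\eps\le\frac12$,
\begin{equation}\label{Lp}
\|M_t\|_{L^p}\le Cm,\qquad \|\rho(M_t,V_t)\|_{L^2}\le C|\ln\eps|\,\rho(m,v)\ \text{ if }X_t^\pi\ge\eps.
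\end{equation}
For $\pi\in\cA$, the process $(1-\eps)X^\pi+\eps$ is the wealth of a portfolio $\pi^{(\eps)}\in\cA$ with $|\pi^{(\eps)}|\le|\pi|$. The payoff is concave in wealth, so
\begin{equation}\label{cash}
J_t(m,v;\pi^{(\eps)})\ge(1-\eps)J_t(m,v;\pi)+\eps J_t(m,v;0).
\end{equation}
Thus imposing $X_t^\pi\ge\eps$ lowers the supremum by at most $C\eps\Sigma$. On this restricted class, \eqref{Lp} shows that $(M_t,V_t)$ is tight in $(0,\infty)\times\R^d$ and that $\rho(M_t,V_t)$ is uniformly integrable, uniformly in $\pi$ and $u$. This proves (ii).

Next, the payoffs of the bounded portfolios $(\pi1_{\{|\pi|\le n\}})^{(\eps)}$ converge in probability to that of $\pi^{(\eps)}$. They converge in $L^p$ as well, by \eqref{Lp} with a slightly larger exponent. By \eqref{Econt} and \eqref{cash}, bounded portfolios suffice in the definition of $S_tf$. The same argument applies to the left side of \eqref{dpp}, on each event where $(M_s,V_s)$ lies in a compact set.

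\emph{Step 3: coupling.} Let $0<r=|v-\bar v|\le t\wedge\frac14$ and $\eps=\sqrt r$. Let $V_0=v$, and define $\bar V$ on $[0,r)$ by $\bar V_0=\bar v$ and
\[
d\bar V_s=\eta(\bar V_s)ds+\kappa(dW_s+q_sds),\qquad q_s=(1+K_\eta)\,\kappa^{-1}\frac{V_s-\bar V_s}{r-s}.
\]
By (H2), $\frac d{ds}|V-\bar V|\le K_\eta-(1+K_\eta)|V-\bar V|/(r-s)$. Hence $|V_s-\bar V_s|\le r-s$ and $|q|\le C$. After time $r$, put $\bar V=V$ and $q=0$.

The process $\bar W=W+\int_0^\cdot q\,ds$ is a $\PP^{-q}$-Brownian motion, and $\bar V$ is the factor that it drives from $\bar v$. Given $\bar W$ and $\bar V$, the process $V$ solves an equation with locally Lipschitz drift on $[0,r)$. So $\bar W$ and $W$ generate the same filtration. We may therefore compute $S_tf(m,\bar v)$ in this copy of the market, in which the scenario $u$ corresponds to the measure $\PP^{u-q}$.

Take $\pi$ with $X_t^\pi\ge\eps$, and use $(1-\eps)\pi$ in the copy. Call the resulting processes $\bar X$ and $\bar M$. The process $\Delta=\theta(\bar V)-\theta(V)+q$ is bounded and vanishes after time $r$. Completing the square gives
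\[
\ln\bar X_t=(1-\eps)\ln X^\pi_t+(1-\eps)\int_0^t\Big(\frac\eps2|\pi|^2+\pi\cdot\Delta\Big)ds\ge(1-\eps)\ln X_t^\pi-C\eps.
\]
Since $\bar V_t=V_t$ and $y$ is Lipschitz, we get $\bar M_t\ge M_te^{-\eps\Upsilon}$ with $\Upsilon=C+\ln^+X_t^\pi$. By \eqref{slope},
\[
f(M_t,V_t)-f(\bar M_t,\bar V_t)\le\eps\Upsilon\big(M_t+C\|f\|(\rho(M_t,V_t)+\Upsilon)\big).
\]
By Step 2, the right side has $\PP^{u-q}$-expectation at most $C\eps|\ln\eps|\Sigma$. The two running penalties differ by at most $2\|\ell\|_\infty r$. Finally, $\int_0^t|q|^2ds\le Cr$, so $d\PP^{u-q}/d\PP^u-1$ has norm at most $C\eps$ in $L^{p/(p-1)}(\PP^u)$. By \eqref{Lp}, replacing $\PP^{u-q}$ by $\PP^u$ changes the expectation of $f(M_t,V_t)+\int_0^t\ell(V,u)ds$ by at most $C\eps|\ln\eps|\Sigma$.

These bounds are uniform in $u$ and $\pi$. With \eqref{cash}, they give
\[
S_tf(m,v)-S_tf(m,\bar v)\le C\eps|\ln\eps|\Sigma\le Cr^{1/3}\Sigma.
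\]
Exchanging $v$ and $\bar v$ proves \eqref{holder}. Together with Step 1, this shows that $S_tf$ is continuous, and (i) follows.

\emph{Step 4: dynamic programming.} Let $\pi$ be bounded, and freeze the Brownian path $\omega$ up to time $s$ in \eqref{state} and \eqref{bsde}. Uniqueness for these equations gives, for a.e.\ $\omega$,
\[
\cE_{s,s+t}[f(M_{s+t},V_{s+t})](\omega)=J_t(M_s(\omega),V_s(\omega);\pi^\omega),
\]
where $\pi^\omega$ is the shifted portfolio. This proves ``$\le$'' in \eqref{dpp}.

For a fixed bounded $\pi$, the function $J_t(\cdot,\cdot;\pi)$ is continuous. Indeed, the payoff is continuous in probability in $(m,v)$ and locally bounded in $L^2$, and the running penalty is continuous uniformly in $u$. As $S_tf$ is also continuous, a compact set of initial states can be split into finitely many Borel sets, on each of which one bounded portfolio is $1/n$-optimal. Use these portfolios after time $s$ according to the position of $(M_s,V_s)$, and use $0$ outside the compact set. As the compact set grows and $n\to\infty$, the conditional values converge a.s.\ to $S_tf(M_s,V_s)$. This proves \eqref{dpp}.

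If $M_s$ comes from a bounded portfolio on $[0,s]$, this convergence is dominated in $L^2$. Then \eqref{Econt} and $\cE_{s+t}=\cE_s\circ\cE_{s,s+t}$ give $S_{s+t}f=S_sS_tf$.
\end{proof}

\subsection{An estimate that is uniform in the horizon}

\begin{proposition}\label{apriori}
Suppose that $\lambda>0$. For each $L>0$ there is a constant $C_L$ with the following property. If $f\in\cC$, $f(1,0)=1$, and $|S_tf-f|\le L$ for all $t\in[0,1]$, then $\|f\|\le C_L$.
\end{proposition}

\begin{proof}
Put $R=f-m$ and $K=\|f\|<\infty$. Constants denoted by $C$, with or without indices, may depend on $L$ but not on $f$.

\emph{Step 1.} We show that, for every open ball $B$ and every $m_0>0$,
\begin{equation}\label{upper}
R(m,v)\le\sup_{v'\in B}R(m_0,v')+C_B'\big(1+\ln^+(m/m_0)+|v|\big),
\end{equation}
with $C_B'$ independent of $m_0$. Let $\mathcal O=(0,m_0]\times B$ and
\[
\Gamma(m,v)=\frac{2C_B}b\ln\Big(1+\sqrt{m/m_0}\,e^{\psi(v)}\Big)+H_B(v)+\eps(m+|v|^2).
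\]
By Proposition \ref{power}(iii), the drift of the first term along $(M,V)$ under $\PP^{u^*}$ is nonpositive. It is at most $-C_B$ when $M\ge m_0$. So, for small $\eps$, the drift of $\Gamma(M,V)$ is at most $-\frac12+C_B1_{\mathcal O}$. Since $\Gamma\ge0$, every portfolio satisfies
\begin{equation}\label{Gamma}
E^{u^*}\Gamma(M_t,V_t)\le\Gamma(m,v)-\frac t2+C_B\int_0^tP(s)ds,
\end{equation}
where $P(s)=\PP^{u^*}((M_s,V_s)\in\mathcal O)$.

Let $L'=2L+\|\ell\|_\infty+2$ and $A=2L'+2$. Put
\[
d_0=\sup(R-A\Gamma),\qquad d_1=d_0-\sup_{v'\in B}R(m_0,v').
\]
The term in $\eps$ makes $d_0$ finite. We bound $d_1$ from above, and may assume $d_1>0$. As $R$ is nondecreasing in $m$, we have
\begin{equation}\label{gap}
R\le d_0+A\Gamma-d_11_{\mathcal O}.
\end{equation}
Choose $(m,v)$ with $(R-A\Gamma)(m,v)\ge d_0-1$, and a bounded $\pi$ with $J_1(m,v;\pi)\ge S_1f(m,v)-1$. For every $t\le1$, Lemma \ref{semi}(iii) gives
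\[
f(m,v)-L-1\le\cE_t[S_{1-t}f(M_t,V_t)]\le E^{u^*}f(M_t,V_t)+L+\|\ell\|_\infty.
\]
Since $E^{u^*}M_t\le m$, it follows that $R(m,v)\le E^{u^*}R(M_t,V_t)+L'-1$. Inserting \eqref{gap} and \eqref{Gamma}, we find
\[
d_1P(t)+\frac{At}2\le L'+AC_B\int_0^tP(s)ds,\qquad0\le t\le1.
\]
In particular $P(t)\le(L'+AC_B)/d_1$ on $[0,1]$. Using this bound on the right side at $t=1$ gives $1\le AC_B(L'+AC_B)/d_1$. Thus $d_1$ is bounded independently of $f$, $m_0$ and $\eps$. Letting $\eps\downarrow0$ in $R\le d_0+A\Gamma$ proves \eqref{upper}.

\emph{Step 2.} We show that there are constants $r_1,C_0\ge1$ such that, for every $K_1\ge0$,
\begin{equation}\label{lower}
R\ge-K_1\rho\ \text{ on }\{|v|\le r_1\}\quad\Longrightarrow\quad R\ge-\big(C_0K_1+\tfrac14K+C\big)\rho.
\end{equation}
The semigroup property gives $f\ge S_tf-L(1+t)$ for all $t$. Using the portfolio $\pi^*$, we obtain
\[
R(m,v)\ge\inf_uE^uR(M_t,V_t)-C(1+t).
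\]
Take $t=|v|$. The process $\ln M$ has bounded drift and volatility. With \eqref{mom}, this gives a constant $C_0$, independent of $m,v,u$, such that
\[
\|\rho(M_t,V_t)\|_{L^2(\PP^u)}\le C_0\rho(m,v),\qquad\|V_t\|_{L^2(\PP^u)}\le C_0.
\]
The hypothesis of \eqref{lower} gives $R\ge-K_1\rho-K\rho1_{\{|v|>r_1\}}$. By the Cauchy--Schwarz and Chebyshev inequalities,
\[
E^uR(M_t,V_t)\ge-(C_0K_1+C_0^2K/r_1)\rho(m,v).
\]
So \eqref{lower} holds with $r_1=4C_0^2$.

\emph{Step 3.} Cover $\{|v|\le r_1\}$ by finitely many open balls of diameter $r\le\frac14$. Let $B$ be one of them, $v\in B$ and $m_0\le1$. From $|S_1f-f|\le L$ and \eqref{holder},
\begin{equation}\label{osc}
\sup_{v'\in B}R(m_0,v')\le R(m_0,v)+2L+C_1r^{1/3}\big(2+K\rho(m_0,v)\big).
\end{equation}
Apply \eqref{upper} at the point $(1,0)$, where $R$ vanishes, and then use \eqref{osc}. We get
\[
R(m_0,v)\ge-\big(C(r)+C_1r^{1/3}K\big)\rho(m_0,v),\qquad m_0\le1,\ |v|\le r_1.
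\]
This extends to $m_0>1$ by monotonicity, so \eqref{lower} bounds $R$ from below everywhere.

For the upper bound, take $m_0=1$ and a ball containing $0$ in \eqref{upper}, and use \eqref{osc} at $v=0$. This gives $R\le(C(r)+C_1r^{1/3}K)\rho$. Altogether,
\[
K\le C(r)+\big(C_0C_1r^{1/3}+\tfrac14\big)K.
\]
Choosing $r$ with $C_0C_1r^{1/3}\le\frac14$ completes the proof.
\end{proof}

\subsection{The long-term growth of the value}

\begin{proposition}\label{growth}
Suppose that $\lambda>0$. For every $k\ge0$ and every initial state $(m,v)$,
\[
\limsup_{T\to\infty}\frac1T\inf_{u\in\cU}\sup_{\pi\in\cA}E^u\Big[2M_T+\frac k\delta\ln M_T+\int_0^T\bar\ell(V_t,u_t)dt\Big]\le\max_{j\ge k}\nu(j).
\]
\end{proposition}

\begin{proof}
We first find a scenario with nearly the required cost under which $M$ tends to decrease. We then switch to $u^*$ on the rare event that $M$ can become large.

\emph{Step 1.} Fix $\eps\in(0,1)$, and let $k_0$ be the largest maximizer of $\nu$ on $[k,\infty)$. Choose a point of differentiability $j_1\in(k_0,k_0+\eps)$ of $\nu$. Then $s_1=\nu'(j_1)<0$.

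If $k_0>k$, choose another point of differentiability $j_2\in(k\vee(k_0-\eps),k_0)$. Then $s_2=\nu'(j_2)\ge0$, and we can choose $\alpha\in(0,1]$ with
\[
\bar s:=\alpha s_1+(1-\alpha)s_2\in[-\eps,0).
\]
If $k_0=k$, put $j_2=j_1$, $\alpha=1$ and $\bar s=s_2=s_1$. In both cases $\bar s<0$ and $(k_0-k)|\bar s|\le k_0\eps$.

Let $u=u_{j_1}(V)$ on $[0,\alpha T]$ and $u=u_{j_2}(V)$ afterwards. Put $\eps'=\min(\eps,|\bar s|/2)$. Choose $\iota\in(0,j_2)$ so that the difference quotients of $\nu$ between $j_i$ and $j_i\pm\iota$ are within $\eps'$ of $s_i$. Define
\[
\Xi_t=1+\sup_{s\le t}\Big(|V_s|+\Big|\int_0^s\pi^u\cdot dW^u\Big|+\sum_j\Big|\int_0^sz_j(V)\cdot dW^u\Big|\Big),
\]
where $j$ runs over $j_i$ and $j_i\pm\iota$, $i=1,2$. By \eqref{mom}, $E^u\Xi_t^2\le C_\eps(1+t)$, uniformly in $T$.

On an interval $[t_1,t_2]$ within the $i$-th phase, \eqref{logineq} is an equality for the index $j_i$. Subtracting this equality from the inequalities for $j_i\pm\iota$ gives the second line of
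\begin{align*}
\Big|\int_{t_1}^{t_2}\big(j_i(a-c)+\bar\ell-\nu(j_i)\big)dt\Big|&\le C_\eps\Xi_{t_2},\\
\Big|\int_{t_1}^{t_2}(a-c-s_i)dt\Big|&\le\eps'(t_2-t_1)+C_\eps\Xi_{t_2}.
\end{align*}
Here $a$ and $\bar\ell$ are evaluated at $(V_t,u_t)$. So, up to these errors, $k(a-c)+\bar\ell$ has average $\nu(j_i)-(j_i-k)s_i$ in the $i$-th phase. Since $\nu(j_i)\le\nu(k_0)$ and $|j_i-k_0|\le\eps$, we obtain
\begin{equation}\label{cost}
E^u\int_0^T\big(k(a-c)+\bar\ell\big)dt\le(\nu(k_0)+C\eps)T+o(T),
\end{equation}
with $C$ independent of $\eps$.

\emph{Step 2.} Let $\bar M=M^{1,\pi^u}$, so that
\[
\ln\bar M_t=\delta\int_0^t(a-c)ds+\delta\int_0^t\pi^u\cdot dW^u+y(V_t)-y(v).
\]
The phase with the smaller slope comes first. Hence Step 1 gives $\ln\bar M_t\le-\frac12\delta|\bar s|t+C_\eps\Xi_t$ for all $t\le T$. For $T>1$, let $\sigma$ be the first time at which $\bar M$ reaches $\sqrt T$. Chebyshev's inequality on the intervals $[2^n-1,2^{n+1}-1]$ yields
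\[
\PP^u(\sigma\le T)\le C_\eps\sum_{n\ge0}\frac{2^n}{(\ln T+2^n-1)^2}\longrightarrow0\qquad(T\to\infty).
\]

Let $\tilde u$ equal $u$ up to $\sigma$ and $u^*(V)$ afterwards. The measures $\PP^{\tilde u}$ and $\PP^u$ agree on $\cF_{\sigma\wedge T}$, and the integrand in \eqref{cost} is bounded. So \eqref{cost} also holds for $\tilde u$.

For any $\pi$, the process $M$ is a $\PP^{\tilde u}$-supermartingale after $\sigma$. Also, $M/\bar M=m(X^\pi/X^{\pi^u})^\delta$ is a $\PP^u$-supermartingale. Therefore
\[
E^{\tilde u}M_T\le E^uM_{\sigma\wedge T}\le\sqrt T\,E^u[M_{\sigma\wedge T}/\bar M_{\sigma\wedge T}]\le m\sqrt T.
\]
Combining this with \eqref{kelly} and \eqref{cost} for $\tilde u$, the upper limit in the statement is at most $\nu(k_0)+C\eps$. Let $\eps\downarrow0$.
\end{proof}

\section{Asymptotically power robust forward performance processes}\label{sec:main}

\begin{definition}
A robust forward performance process is \emph{asymptotically power with rate} $\mu\in\R$ if it has the form
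\[
U(x,t)=w\Big(\frac{x^\delta}\delta e^{y(V_t)-\lambda t},V_t\Big)-\mu t,
\]
where $w$ is continuous and $|w(m,v)-m|\le C(1+|\ln m|+|v|)$ for some constant $C$.
\end{definition}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\delta\in(0,1)$ and $\tau,\mu\in\R$. Let $\Lambda(k)$ be the ergodic constant of the driver \eqref{Gk}.

(i) If \eqref{T} holds, an asymptotically power robust forward performance process with rate $\mu$ exists if and only if
\[
\mu\le\mu^*=\max_{k\ge0}\Big\{\Lambda(k)-\frac\lambda\delta k\Big\}.
\]

(ii) If \eqref{T} fails, such a process exists if and only if $\Lambda(k)=\mu$ for all $k\ge0$.

(iii) Whenever it exists, the process can be chosen with $w$ concave in $m$, with $w-m$ nondecreasing in $m$, and with the following properties. For each initial wealth $x$, there is a unique $\hat\pi\in\cA$ that is optimal on every interval $[0,T]$. Put $\hat X=xX^{\hat\pi}$. Then $U(\hat X_t,t)+\tau\gamma_{0,t}(u)$, $t\ge0$, is a $\PP^u$-submartingale for every $u\in\cU$, and a martingale for some worst-case scenario $u=\hat u$. Moreover, with $C$ independent of $x$, $V_0$ and $T$,
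\begin{equation}\label{close}
E^{u^*}\int_0^TU^0(\hat X_t,t)\,|\hat\pi_t-\pi^*(V_t)|^2dt\le C(1+T+|\ln x|+|V_0|).
\end{equation}
\end{theorem}

The weight in \eqref{close} starts at a multiple of $x^\delta$, while the right side is logarithmic in $x$. In this weighted sense, the optimal portfolio of a wealthy investor is close to the portfolio $\pi^*$ of \cite{LLL}.

\medskip
\begin{proof}
We begin with two observations. First, suppose that
\begin{equation}\label{fixed}
w\in\cC,\qquad S_tw=w+\mu t\quad\text{for all }t\ge0.
\end{equation}
Then $U(x,t)=w(U^0(x,t),V_t)-\mu t$ satisfies \eqref{selfgen}, by \eqref{dpp}. By \eqref{slope}, it is a strictly increasing concave function of $x^\delta$, hence strictly concave in $x$. So \eqref{fixed} suffices for existence.

Second, let $U$ be any asymptotically power process with rate $\mu$. Then \eqref{selfgen} at time $0$ and monotonicity in wealth give
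\begin{equation}\label{nec}
\begin{aligned}
&w(m,V_0)+\mu T=\sup_\pi\cE_T[w(M_T,V_T)],\\
&w(M_T,V_T)\le w(M_T\vee1,V_T)\le2M_T+C(1+|V_T|).
\end{aligned}
\end{equation}
The last expression belongs to $L^p$ for some $p>1$, so we may evaluate it with $\bar\ell$ in place of $\ell$.

\emph{Step 1: necessity in (i).} By \eqref{nec}, \eqref{mom} and Proposition \ref{growth} with $k=0$, we have $\mu\le\mu^*$.

\emph{Step 2: a subsolution.} Assume \eqref{T}, and let $\mu\le\mu^*$. By Lemma \ref{log}(iii), there is a largest $k\ge0$ with $\nu(k)=\mu$, and $\max_{j\ge k}\nu(j)=\mu$. Define
\[
f_0(m,v)=\chi(m)+\phi_k(v)-\frac k\delta y(v),\qquad\chi(m)=\sup_{0<m_1\le m}\Big\{\frac k\delta\ln m_1+m-m_1\Big\}.
\]
If $k=0$, then $\chi(m)=m$. If $k>0$, the supremum is attained at $m_1=m\wedge(k/\delta)$. In both cases $\chi$ is concave and increasing, and $f_0\in\cC$. Put $f_t=S_tf_0-\mu t$. We claim that, for some constant $L_0$,
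\begin{equation}\label{sub}
0\le f_t-f_0\le L_0t,\qquad t\ge0.
\end{equation}

For the upper bound, use $u^*$. Jensen's inequality gives $E^{u^*}\chi(M_t)\le\chi(m)$, and $\cL^{u^*}\phi_k$ and $\cL^{u^*}y$ are bounded.

For the lower bound, let $k>0$ and $m_1=m\wedge(k/\delta)$. Put $M^1=M^{m_1,\pi_k}$ and $M^2=M^{m-m_1,\pi^*}$, with $M^2=0$ if $m_1=m$. By \eqref{mix}, some portfolio achieves $M\ge M^1+M^2$ from $m$. For this portfolio,
\begin{align*}
f_0(M_t,V_t)&\ge\frac k\delta\ln M^1_t+M^2_t+\phi_k(V_t)-\frac k\delta y(V_t)\\
&=\frac k\delta\big(\ln m_1-y(v)\big)-ckt+k\ln X_t^{\pi_k}+\phi_k(V_t)+M_t^2.
\end{align*}
We have $E^uM^2_t\ge m-m_1$ for every $u$. Lemma \ref{log}(ii) now gives $S_tf_0\ge f_0+\nu(k)t$, as claimed. For $k=0$, use $\pi^*$ alone.

\emph{Step 3: sufficiency in (i).} Applying $S_T$ to \eqref{sub} gives
\[
0\le f_{T+t}-f_T\le L_0t.
\]
Hence Proposition \ref{apriori}, with $L=L_0+|\mu|$, applies to $w_n=f_n-f_n(1,0)+1$ for every integer $n\ge0$. So $\sup_n\|w_n\|<\infty$. The functions $w_n$ are concave in $m$, and $w_n$ differs from $S_1w_{n-1}$ by a constant. By \eqref{holder}, they are locally equicontinuous.

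Since $f_0\le m+\frac k\delta\ln m+C(1+|v|)$, Proposition \ref{growth} and the choice of $k$ give $(f_n-f_0)/n\to0$ pointwise. Let $\varpi$ be a probability measure with full support on $(0,\infty)\times\R^d$. By bounded convergence,
\[
\frac1n\sum_{i<n}\int(f_{i+1}-f_i)\,d\varpi\longrightarrow0.
\]
The summands are nonnegative. We can therefore choose a subsequence along which $\int(f_{n+1}-f_n)d\varpi\to0$ and $w_n$ converges locally uniformly to some $w\in\cC$. By Lemma \ref{semi}(ii), along this subsequence,
\[
S_tw-\mu t-w=\lim_n(f_{n+t}-f_n)\quad\text{pointwise}.
\]
The left side is thus nonnegative and nondecreasing in $t$. At $t=1$ it is continuous and has zero $\varpi$-integral, so it vanishes everywhere. This proves \eqref{fixed} for $t\le1$, and the semigroup property gives it for all $t$.

\emph{Step 4: proof of (ii).} Now $\lambda=0$, $y=0$ and $a(v,u^*(v))=0$. Hence $|G_k(v,z)|\le C(1+|z|)$ uniformly in $k$. The functions $G_k$ are also uniformly Lipschitz in $z$. By Lemma \ref{erg}, $\Lambda(k)$, $\nabla\phi_k$ and $\cL\phi_k$ are bounded uniformly in $k$. Thus $\Lambda(k)\uparrow\Lambda_\infty<\infty$. By interior estimates, $\phi_k\to\phi_\infty$ in $C^1_{loc}$ along a sequence $k\to\infty$. Put $z_\infty=\kappa^T\nabla\phi_\infty$. By compactness of $\UU$,
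\[
G_k(v,z)\uparrow G_\infty(v,z)=\min\{z\cdot u+\bar\ell(v,u):\ u\in\UU,\ a(v,u)=0\}.
\]
Let $\Delta(v,u)=z_\infty(v)\cdot u+\bar\ell(v,u)-G_\infty(v,z_\infty(v))$. Dominated convergence in It\^o's formula for $\phi_k(V)$ gives, for all $u\in\cU$,
\begin{equation}\label{limit}
E^u\Big[\phi_\infty(V_T)+\int_0^T\bar\ell\,dt\Big]=\phi_\infty(V_0)+\Lambda_\infty T+E^u\int_0^T\Delta(V_t,u_t)dt.
\end{equation}
The function $e(v)=-\min_u\Delta(v,u)=(G_\infty-G_0)(v,z_\infty(v))$ is nonnegative and lower semicontinuous. Choose Borel functions $u_\infty$ and $u'$ with
\[
a(v,u_\infty(v))=\Delta(v,u_\infty(v))=0,\qquad\Delta(v,u'(v))=-e(v).
\]
For $\eps\in[0,1]$, put $u^\eps=(1-\eps)u_\infty+\eps u'$. Since $a(v,u_\infty)=0$, we have $\pi\cdot(\theta+u^\eps)\le C\eps|\pi|$ on $\Pi$. So $D(v,\pi,u^\eps)\le C\eps^2$. Also $\Delta(v,u^\eps)\le-\eps e(v)$ by convexity. From \eqref{dM}, \eqref{limit} and \eqref{occ}, we obtain
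\begin{equation}\label{eps}
E^{u^\eps}M_T\le m\exp(C\eps^2T),\qquad E^{u^\eps}\int_0^T\bar\ell\,dt\le(\Lambda_\infty-b'\eps)T+C.
\end{equation}
Here $b'$ and $C$ do not depend on $\eps$ or $T$. We have $b'=0$ if $e\equiv0$. Otherwise $b'>0$, because $e$ is bounded away from zero on a ball.

Suppose that $\Lambda\equiv\mu$. Taking $\eps=1$ in \eqref{eps} and $k=0$ in \eqref{Lambda} shows that $b'=0$. So $e\equiv0$ and $\Delta\ge0$. Then $w=m+\phi_\infty(v)$ satisfies \eqref{fixed}. Indeed, by \eqref{limit}, the portfolio $0$ gives $S_Tw\ge w+\mu T$, and the scenario $u_\infty$ gives the reverse inequality.

Conversely, suppose that a process with rate $\mu$ exists. For all large $k$,
\[
w\ge m-C\rho\ge\frac k\delta\ln m-C_k(1+|v|).
\]
By \eqref{nec} and Lemma \ref{log}(ii), $\mu\ge\Lambda(k)$. Hence $\mu\ge\Lambda_\infty$. On the other hand, \eqref{nec} and \eqref{eps} with $\eps=T^{-1/2}$ give
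\[
\mu T\le\Lambda_\infty T-b'\sqrt T+C,\qquad T\ge1.
\]
Thus $\mu=\Lambda_\infty$ and $b'=0$. Then $\Delta\ge0$, and \eqref{limit} and \eqref{Lambda} give $\Lambda(0)\ge\Lambda_\infty$. So $\Lambda\equiv\mu$.

\emph{Step 5: the optimal portfolio on a fixed horizon.} In both cases we have constructed a solution $w$ of \eqref{fixed}. Fix $T$, $v=V_0$ and $m=U^0(x,0)$. Let $(\pi^n)$ be a maximizing sequence for $S_Tw(m,v)$, with associated processes $X^n$ and $M^n$.

The process $(X^n+\eps)/(1+\eps)$ is an admissible wealth, and $S_Tw$ is locally Lipschitz in $m$. Hence
\[
\cE_T\big[w(m(X_T^n+\eps)^\delta N_T,V_T)\big]\le S_Tw(m,v)+C\eps.
\]
On $\{X_T^n\le\eps\}$, adding $\eps$ to the wealth raises the payoff by at least $m(2^\delta-1)\eps^\delta N_T$, by \eqref{slope}. So \eqref{Estrict} gives
\[
\limsup_n\Big(E\big[\sqrt{N_T}\,1_{\{X^n_T\le\eps\}}\big]\Big)^2\le C\eps^{1-\delta}.
\]
Thus $1/X_T^n$ is bounded in probability. The set of all terminal wealths is also bounded in probability, and
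\[
X_T^{\pi^n/2}=\sqrt{X_T^n}\,\exp\Big(\frac18\int_0^T|\pi^n|^2dt\Big).
\]
It follows that $\int_0^T|\pi^n|^2dt$ is bounded in probability, and then so is $\sup_{t\le T}|\ln M_t^n|$.

Apply \eqref{mix} to $M^n/2$ and $M^{n'}/2$. By concavity and \eqref{slope}, the resulting payoff exceeds the average of the two payoffs by at least $\frac12(M_T^n+M_T^{n'})(e^{I_T}-1)$. By \eqref{Estrict}, this quantity tends to zero in probability as $n,n'\to\infty$. With the bound on $\ln M^n$, this gives
\[
\int_0^T|\pi^n-\pi^{n'}|^2dt\longrightarrow0\quad\text{in probability}.
\]
Let $\hat\pi$ be the limit portfolio and $\hat M=M^{m,\hat\pi}$. Then $M_T^n\to\hat M_T$ in probability. The positive parts of the payoffs are bounded in $L^p(\PP^u)$. Fatou's lemma under each $\PP^u$ shows that $\hat\pi$ is optimal. A sequence alternating between two optimal portfolios is maximizing, so the optimal portfolio is unique $dt\otimes d\PP$-a.e.

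\emph{Step 6: all horizons and the worst-case scenario.} We first show that $w(\hat M_T,V_T)\in L^p$ for some $p>1$. Only the negative part is in question. Mixing $\hat\pi$ with the zero portfolio in \eqref{mix} gives
\[
\cE_T[w(\hat M_T+\eps N_T,V_T)]\le S_Tw(m+\eps,v)\le\cE_T[w(\hat M_T,V_T)]+C\eps.
\]
Let $Q=\partial_m^+w(\hat M_T,V_T)\ge1$. By \eqref{Estrict} and monotone convergence of the difference quotients, $E\sqrt{N_TQ}<\infty$. Hence $EQ^{1/4}<\infty$. Concavity gives
\[
w(\hat M_T,V_T)\ge w(1/Q,V_T)-1\ge-\|w\|(1+\ln Q+|V_T|)-1,
\]
and the right side is in $L^2$.

Let $Y_t=w(\hat M_t,V_t)-\mu t=U(\hat X_t,t)$. By \eqref{dpp} and \eqref{fixed}, $\cE_{t,T}[Y_T]\le Y_t$. Therefore
\[
Y_0=\cE_T[Y_T]=\cE_t\big[\cE_{t,T}[Y_T]\big]\le\cE_t[Y_t]\le Y_0.
\]
So $\hat\pi$ is optimal on $[0,t]$, and \eqref{Estrict} gives $Y_t=\cE_{t,T}[Y_T]$. By uniqueness, the optimal portfolios for different horizons are restrictions of a single $\hat\pi\in\cA$. The continuous process $Y$ solves \eqref{bsde} on every $[0,T]$. Its integrand $Z$ is determined by $Y$, so it does not depend on $T$. The martingale assertions follow, with $\hat u=\beta(V,Z)$.

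Finally, \eqref{saddle}, \eqref{dM} and Fatou's lemma give
\[
\tfrac12\delta(1-\delta)E^{u^*}\int_0^T\hat M_t|\hat\pi_t-\pi^*(V_t)|^2dt\le m-E^{u^*}\hat M_T.
\]
Using the scenario $u^*$ in $Y_0=\cE_T[Y_T]$, and the bound $E^{u^*}\ln^+\hat M_T\le\ln(1+m)$, we also have
\[
m-\|w\|\rho(m,v)\le Y_0\le E^{u^*}\hat M_T+C\rho(m,v)+CT.
\]
These two inequalities prove \eqref{close}.
\end{proof}

\begin{remark}
Let $\tau=0$. If \eqref{T} holds, then $\nu(0)=0$ and $\nu(k)<0$ for $k>0$, so $\mu^*=0$. For $\mu=0$, Step 2 starts from $f_0=m$, which already satisfies \eqref{fixed}. If \eqref{T} fails, then $\Lambda\equiv0$ and $\phi_k\equiv0$. In both cases the construction returns $U=U^0$, and $\hat\pi=\pi^*(V)$. We recover the process and the optimal portfolio of \cite{LLL}, with no lower bound on $C_\eta$.
\end{remark}

\begin{remark}\label{rem:bmo}
Parts (i) and (ii) remain true if $\cA$ is replaced by any subclass containing the bounded portfolios, such as the BMO class of \cite{LLL}. Sufficiency follows from Lemma \ref{semi}(iii). In the proofs of necessity, the upper bounds hold for all portfolios and the lower bounds use only bounded ones. For a general $w$ we do not claim that $\hat\pi$ satisfies the BMO condition. Nor do we claim that $(\hat\pi,\hat u)$ is a saddle point: $\hat u$ is the worst response to $\hat\pi$.
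\end{remark}

\section{Examples}\label{sec:ex}

In both examples $d=1$, $\Pi=\R$, $\UU=[-r,r]$ with $r>0$, and $g(v,u)=u^2/2$. The market price of risk is a constant $\theta>0$. Then $y=\phi_k=0$ and
\[
\Lambda(k)=\min_{|u|\le r}\Big\{\frac k2(\theta+u)^2+\bar\ell(u)\Big\},\qquad
\bar\ell(u)=\begin{cases}\tau u^2/2,&\tau\ge0,\\ \tau r^2/2,&\tau<0.\end{cases}
\]

\subsection{Moderate uncertainty}

Let $\theta>r$. Then \eqref{T} holds, and
\[
u^*=-r,\qquad\pi^*=\frac{\theta-r}{1-\delta},\qquad\lambda=\frac{\delta(\theta-r)^2}{2(1-\delta)}.
\]
By the minimax theorem, $\mu^*$ is the minimum of $\bar\ell(u)$ over those $u\in\UU$ with $(\theta+u)^2/2\le\lambda/\delta$. Thus $\mu^*=\tau r^2/2$ for $\tau\le0$, while
\[
\mu^*=\frac\tau2\bigg[\Big(\theta-\frac{\theta-r}{\sqrt{1-\delta}}\Big)^+\bigg]^2<\frac{\tau r^2}2\qquad\text{for }\tau>0.
\]

For $\tau>0$, the logarithmic correction is really present. Consider an asymptotically power process for which $w-m$ is nondecreasing in $m$, and put $\zeta=\delta\pi^*$. We claim that
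\begin{equation}\label{sharp}
\liminf_{m\to\infty}\frac{w(m,V_0)-m}{\ln m}\ge\frac{\tau r^2/2-\mu}{\zeta^2}>0.
\end{equation}
In particular, the correction $w-m$ cannot be a function of the factor alone.

To see this, use $\pi^*$ up to time $T=\zeta^{-2}\ln m$. Then $dM=\zeta M((u+r)dt+dW^u)$, so $\ln M_t\ge\frac12\ln m+\zeta W^u_t$ for $t\le T$. As $m\to\infty$, it follows that $\PP^u(\zeta M_t\ge\tau r)\to1$ and $E^u\ln^-M_T\to0$, uniformly in $u$ and $t\le T$. The tangent to $u^2/2$ at $-r$ gives
\[
\zeta M_t(u+r)+\frac{\tau u^2}2\ge\frac{\tau r^2}2\,1_{\{\zeta M_t\ge\tau r\}},\qquad|u|\le r.
\]
Also $w-m\ge-C(1+\ln^-m+|v|)$, by monotonicity. Hence \eqref{nec} yields
\[
w(m,V_0)+\mu T\ge m+(\tau r^2/2-o(1))T-C,
\]
which proves \eqref{sharp}.

\subsection{Large uncertainty}

Let $0<\theta\le r$. Then \eqref{T} fails, and $U^0=x^\delta/\delta$ is the criterion of an investor who never trades. For $\tau\le0$ we have $\Lambda\equiv\tau r^2/2$, and $x^\delta/\delta-\tau r^2t/2$ is a robust forward performance process. For $\tau>0$,
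\[
\Lambda(k)=\frac{k\tau\theta^2}{2(k+\tau)}
\]
is not constant. By Theorem \ref{main}(ii), there is no asymptotically power process with any rate, however small $\tau>0$ is. So condition \eqref{T} cannot be removed from part (i).

\section{Conclusion}\label{sec:concl}

For bounded Markovian running penalties of either sign, and under Assumption \ref{ass}, we have determined exactly when the power process of \cite{LLL} has a counterpart of the form \eqref{form}. The criterion involves only ergodic BSDEs in the factor variable, although the process itself is in general not homothetic. We have not addressed uniqueness of $w$ for a given rate, a feedback formula for $\hat\pi$, or realization processes that are unbounded or path dependent.

\end{document}
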